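# The Cost of Derandomizing Sample&Prune: Oracle Lower Bounds for p-Systems in MapReduce

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random sampling lets greedy algorithms run in very few MapReduce rounds. For example, the Sample&Prune method of Kumar, Moseley, Vassilvitskii, and Vattani finds a constant-factor approximate solution in any $p$-system in a constant number of rounds. For matroids, the case $p=1$, the sampling can be removed. We show that for every fixed $p>1$ it cannot.

We work in the oracle model, where a machine can test feasibility only on the elements it holds. Suppose there are $n$ elements, the optimum has size $k$, and there are polynomially many machines, each with memory $\mu\ge k$, where $k\mu\le n^{1-\gamma}$ for a constant $\gamma>0$. Then every deterministic constant-factor approximation needs $\Omega(k)$ rounds, even with unit weights. Thus adding one element per round is optimal. With $b$ random bits, $\Omega(k/(1+b/\log n))$ rounds are needed. For memory $\Theta(kn^\delta)$ and large $k$, it follows that $\Theta(k\log n)$ bits are necessary and sufficient for a constant number of rounds. If each round consists of polynomially many oracle calls fixed in advance, we prove more: $o(k\log n)$ random bits give no asymptotic speedup at all.

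**Keywords:** Greedy algorithms, MapReduce, $p$-systems, Derandomization, Lower bounds

## 1. INTRODUCTION

The greedy algorithm makes no random choices, but its fast distributed versions do. They sample the input, or scatter it at random, so that what one machine sees is representative of the rest. This paper determines how much is lost without that step for one of the main classes of constraints.

**Optimization over $p$-systems.** In a $p$-system, any two maximal feasible subsets of a set have sizes within a factor $p$. Matroids are the 1-systems, and matchings form a 2-system. The simplest problem in this class is to find a large feasible set. If the optimum has size $k$, one scan that keeps every element that fits returns at least $k/p$ elements.

**The role of sampling.** Kumar et al. [10] showed how to replace this scan by $O(1/\delta)$ MapReduce rounds on machines with memory about $kn^\delta$. Their Sample&Prune procedure solves the problem on a random sample and discards the elements that the solution makes redundant. It also handles weighted and submodular objectives. Barbosa et al. [2, 3] later obtained better ratios by partitioning the input at random.

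For matroids, randomness is unnecessary. One can split the input arbitrarily, keep a basis of each part, and repeat. A $p$-system with $p$ near 1 looks much like a matroid, and a deterministic algorithm may replicate and regroup its data in many ways. This leads to our question: *can the greedy algorithm for $p$-systems be parallelized with little or no randomness?*

### 1.1 Main contributions

We answer the question negatively in the oracle model. Fix $p>1$ and $\gamma>0$, and assume $k\le\mu$ and $k\mu\le n^{1-\gamma}$. We show that a constant-factor approximation with $r$ rounds, $m$ machines, and $b$ random bits must satisfy

$$r\cdot\Big(1+\frac{b+\log m}{\log n}\Big)=\Omega(k).$$

The bound allows unlimited local computation and arbitrary movement of data between rounds. On the hard instance the algorithm fails for *every* value of its random bits. Some condition on $k\mu$ is unavoidable, since $O(n/\mu)$ deterministic rounds always suffice when $\mu\ge2k$.

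With polynomially many machines, the bound is tight when $b=O(\log n)$. For memory $\Theta(kn^\delta)$, it is also tight for a constant number of rounds. We do not know whether it is tight in between. We do close this gap, for the question of when $o(k)$ rounds become possible, for *batch* algorithms, which fix the oracle calls of each round in advance. For these, the product above can be replaced by a sum. Table 1 summarizes the results.

| Constraint | Model | Random bits | Rounds | Reference |
|---|---|---|---|---|
| matroid | MapReduce | $0$ | $O(1/\delta)$ | known; Section 5 |
| $p$-system | MapReduce | $O(\log n)$, or none | $\Theta(k)$ | Sections 4, 5 |
| $p$-system | MapReduce | $b$ | $\Omega(k/(1+b/\log n))$ | Section 4 |
| $p$-system | MapReduce | $O(k\log n)$ | $O(1/\delta)$ | Section 5 |
| $p$-system | batch | $o(k\log n)$ | $\Theta(k)$ | Section 6 |
| $p$-system | batch | $O(k\log n)$ | $O(\sqrt{k\log n})$ | [9, 13]; Section 6 |

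Table 1: Rounds for a $(1/\alpha)$-approximation with unit weights, for constants $\alpha\ge p>1$ and $\delta,\gamma>0$. Here $\mu=\Theta(kn^\delta)$, $k\mu\le n^{1-\gamma}$, $k\ge\log n$, and there are polynomially many machines or calls per round.

Both lower bounds rest on a construction that we call Plant&Lift. It turns any hereditary family in which small feasible sets accept almost every new element into a $p$-system with a hidden large solution. The adversary can therefore ignore the $p$-system axiom while it answers the algorithm.

**Improvements on previous work.** The closest result is due to Karp, Upfal, and Wigderson [9], who studied finding a maximal independent set through rounds of parallel oracle calls. For general hereditary families and polynomially many calls, they showed that deterministic algorithms need nearly linearly many rounds, whereas randomized ones need $O(\sqrt n)$. Our bound differs in three ways. It holds for approximation in systems with $p$ arbitrarily near 1, it tolerates random bits, and it lets a machine inspect all subsets of its data. The last point is substantial: matroids need polynomially many rounds in the model of [9], yet are easy in MapReduce.

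For coverage objectives, Indyk et al. [7] proved a lower bound for composable core-sets, and Barbosa et al. [2] proved one for two-round greedy with a worst-case partition. Assadi and Khanna [1] showed that $\Omega(\log k/\log\log k)$ rounds are needed when the partition is adversarial and communication is small. To our knowledge, no polynomial round lower bound was known for approximation in $p$-systems when the algorithm may regroup its data.

The streaming lower bounds for $p$-systems [5, 10] limit the approximation ratio. Our problem has a deterministic one-pass $(1/p)$-approximation, so its difficulty comes from parallelism alone.

**Organization.** Section 2 defines the model, and Section 3 presents Plant&Lift. Section 4 proves the MapReduce lower bound, and Section 5 gives the matching algorithms. Section 6 treats batch algorithms.

## 2. PRELIMINARIES

The universe $U$ has $n$ elements, and $A+u$ denotes $A\cup\{u\}$. A family $\mathcal J\subseteq2^U$ is *hereditary* if it contains $\emptyset$ and is closed under taking subsets. We write $\mathcal J[X]$ for the family of its members contained in $X$. The *rank* $\rho_{\mathcal J}(X)$ is the largest size of such a member, and the rank of $\mathcal J$ is $\rho_{\mathcal J}(U)$. The *span* of a member $A$ is

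$$\mathrm{sp}_{\mathcal J}(A)=\{u\in U\setminus A: A+u\notin\mathcal J\}.$$

**Definition 1 ($p$-system).** For real $p\ge1$, a hereditary family $\mathcal I$ is a *$p$-system* if $\rho_{\mathcal I}(Y)\le p|A|$ for every $Y\subseteq U$ and every maximal member $A$ of $\mathcal I[Y]$.

### 2.1 Greedy algorithms

The input is a $p$-system $\mathcal I$ of known rank $k$, and the goal is to find a large member. A $(1/\alpha)$-approximate solution is a member of size at least $k/\alpha$.

With unit weights, both the greedy algorithm and the $\epsilon$-greedy algorithm of [10] return a maximal member, which is $(1/p)$-approximate. Our lower bounds therefore apply to simulating either algorithm. They also apply to modular and submodular maximization over $p$-systems.

### 2.2 MapReduce

We use a generous version of the model of [8, 10]. An algorithm has $r\ge1$ rounds, $m$ machines, memory $\mu$, and a random *seed* of $b$ bits. In each round it *names* at most $m$ sets $X\subseteq U$ of size at most $\mu$, and it is told $\mathcal I[X]$ for each. The named sets and the final output are arbitrary functions of the seed and of all earlier answers.

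The sets $X$ are the contents of the machines, and communication is free. The only real restriction is that the oracle answers questions about elements held on one machine. Without it, one machine could run the whole sequential algorithm. The algorithm also chooses the initial placement of the data, so a random placement counts toward $b$.

We use two conventions. First, the algorithm is defined on all answer sequences; on impossible ones it may name nothing and output $\emptyset$. Second, its output counts as a set named in round $r+1$. An output with more than $k$ elements is infeasible, and we replace it by $\emptyset$.

For the lower bounds, fix $p>1$ and $0<\gamma<1$, and assume

$$1\le k\le\mu,\qquad k\mu\le n^{1-\gamma}.\tag{1}$$

Set

$$\lambda=n^{\gamma/3},\qquad \kappa=\frac{\gamma(p-1)}{4p},\qquad\eta=n^{-\kappa}.$$

In the lower bounds, $n$ is sufficiently large in terms of $p$ and $\gamma$, and hidden constants may depend on these two parameters.

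## 3. PLANT&LIFT

In this section we reduce the construction of a hard $p$-system to the construction of a family with a much simpler property.

**Definition 2 (Open family).** A hereditary family $\mathcal J$ is *open* if $|\mathrm{sp}_{\mathcal J}(A)|\le2n^{1-2\gamma/3}$ for every $A\in\mathcal J$ with $|A|\le k$.

The reduction has two steps. We first plant a random set $O$ and allow only $h$ elements outside it. This gives the $p$-system inequality up to an additive error. We then allow $s$ arbitrary extra elements, which absorbs the error. The second step applies the classical elongation and truncation of matroids [15] to a general family:

$$\mathrm{Lift}_s(\mathcal J)=\{A\subseteq U:\ |A|\le k,\ \ |A|-\rho_{\mathcal J}(A)\le s\}.$$

This family is hereditary, because $|A|-\rho_{\mathcal J}(A)$ cannot decrease when an element is added. Its restriction to $X$ depends only on $\mathcal J[X]$, and the rank of $X$ in it is

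$$\min\{k,\ |X|,\ \rho_{\mathcal J}(X)+s\}.\tag{2}$$

For an integer $h\ge1$, define

$$K=\lceil pk\rceil,\qquad c(h)=\Big\lceil\frac{3(h+1)}{\gamma}+\eta K\Big\rceil,\qquad s(h)=\Big\lceil\frac{c(h)+h}{p-1}\Big\rceil.$$

Note that $s(h)=O(h+\eta k)$ and that $s(h)$ does not depend on $\mathcal J$.

> **Plant&Lift**$(\mathcal J,h)$
> 1. Choose $O\subseteq U$ as in Lemma 3.
> 2. $\mathcal J'\leftarrow\{B\in\mathcal J:|B\setminus O|\le h\}$.
> 3. **return** $\mathrm{Lift}_{s(h)}(\mathcal J')$.

**Lemma 3.** *If $\mathcal J$ is open, there is a set $O$ of $K$ elements such that every $B\in\mathcal J$ with $|B|\le k$ and $|B\setminus O|\le h$ satisfies*

$$|\mathrm{sp}_{\mathcal J}(B)\cap O|\le(p-1)|B|+c(h).$$

*Proof.* Write $c=c(h)$. Draw $o_1,\dots,o_K$ independently and uniformly from $U$, and let $O$ be the set drawn. By (1), $k^2\le n^{1-\gamma}$, so the draws are distinct except with probability $O(n^{-\gamma})$.

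Suppose they are distinct and some $B$ violates the claim. Let

$$H=B\setminus O,\qquad P=\{i:o_i\in B\},\qquad Q=\{i:o_i\in\mathrm{sp}_{\mathcal J}(B)\},\qquad j=|Q|.$$

Then $P$ and $Q$ are disjoint, $|H|\le h$, $j\ge c$, and $|P|\le j/(p-1)$. We take a union bound over all triples $(H,P,Q)$ with these properties.

Fix a triple and expose the draws indexed by $P$. This determines $H\cup\{o_i:i\in P\}$. If this set is a member of $\mathcal J$ of size at most $k$, then all draws indexed by $Q$ fall in its span with probability at most $(2n^{-2\gamma/3})^j$.

There are at most $2n^h$ choices of $H$. For $x\ge0$, the number of subsets of $[K]$ of size at most $x$ is at most

$$\eta^{-x}\sum_{T\subseteq[K]}\eta^{|T|}=\eta^{-x}(1+\eta)^K\le\eta^{-x}e^{j},$$

since $\eta K\le c\le j$. Hence, for a given $j$, the number of pairs $(P,Q)$ is at most $e^{2j}\eta^{-jp/(p-1)}=(e^2n^{\gamma/4})^j$. The union bound is therefore at most

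$$2n^h\sum_{j\ge c}\big(2e^2n^{-5\gamma/12}\big)^j\le2n^h\sum_{j\ge c}n^{-\gamma j/3}\le4n^{h-\gamma c/3}\le\frac4n .$$

The two failure probabilities sum to less than 1. □

**Lemma 4.** *If $\mathcal J$ is open, then $\mathcal I=$ Plant&Lift$(\mathcal J,h)$ is a $p$-system of rank $k$. Moreover, $\mathcal I[X]=\mathrm{Lift}_{s(h)}(\mathcal J)[X]$ whenever $\rho_{\mathcal J}(X)\le h$.*

*Proof.* If $\rho_{\mathcal J}(X)\le h$, then $\mathcal J'[X]=\mathcal J[X]$. This gives the second claim.

For the first, write $c=c(h)$, $s=s(h)$, and $\rho'=\rho_{\mathcal J'}$. Let $A$ be a maximal member of $\mathcal I[Y]$. If $|A|=k$ or $A=Y$, then $A$ is a largest member and there is nothing to prove.

Otherwise, every $u\in Y\setminus A$ satisfies

$$|A|-\rho'(A+u)\ \ge\ s\ \ge\ |A|-\rho'(A).$$

Thus $\rho'(A+u)=\rho'(A)$ for every such $u$, and $|A|=\rho'(A)+s$. Let $B$ be a largest member of $\mathcal J'[A]$. Then $|A|=|B|+s$, and $B$ is maximal in $\mathcal J'[Y]$.

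Adding an element of $O$ does not change $|B\setminus O|$. Hence every element of $(Y\cap O)\setminus B$ lies in $\mathrm{sp}_{\mathcal J}(B)$, and Lemma 3 gives

$$|Y\cap O|\le p|B|+c.\tag{3}$$

A member of $\mathcal J'[Y]$ has at most $h+|Y\cap O|$ elements. Since $c+h\le(p-1)s$,

$$\rho_{\mathcal I}(Y)\le s+h+p|B|+c\le p(s+|B|)=p|A|.$$

So $\mathcal I$ is a $p$-system.

Finally, take $Y=O$. If a maximal member $A$ of $\mathcal I[O]$ had fewer than $k$ elements, then (3) would give $pk\le K\le p|B|+c\le p|A|$, a contradiction. So the rank is $k$. □

## 4. LOWER BOUND FOR MAPREDUCE

In this section we prove our main result.

**Theorem 5.** *Assume (1). For every algorithm with $r$ rounds, $m$ machines, memory $\mu$, and $b$ random bits, there is a $p$-system of rank $k$ on which, for every seed, the output is infeasible or has size*

$$O\!\left(r\Big(1+\frac{b+\log m}{\log n}\Big)+kn^{-\kappa}\right).$$

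By Lemma 4, it suffices to build an open family in which every named set has small rank. We cannot simply cap the rank of each machine. The algorithm could send one set that meets the cap to all machines, and that set would then span everything.

Instead we use an exponential potential, in the spirit of Erdős and Selfridge [6]. It makes a set infeasible sooner when many machines hold it.

**Definition 6 (Load).** Let $\varphi(x)=\lambda^x$ for integers $x\ge1$, and $\varphi(x)=0$ for $x\le0$. A *load* is a function

$$Z(A)=\sum_i w_i\,\varphi(|A\cap X_i|-a_i),$$

where $|X_i|\le\mu$, the *offsets* $a_i$ are nonnegative integers, and the *weights* $w_i\ge0$ sum to at most 1.

**Lemma 7.** *Let $Z$ be a load and $\mathcal J$ a hereditary family. Suppose that $Z(A)\le|A|$ for every member $A$, and $Z(A)\ge|A|$ for every minimal nonmember $A$. Then $\mathcal J$ is open.*

*Proof.* Let $A\in\mathcal J$ with $|A|\le k$, and let $u\in\mathrm{sp}_{\mathcal J}(A)$. The set $A+u$ contains a minimal nonmember, which has the form $B+u$ with $B\subseteq A$. Since $B$ is a member,

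$$1\le Z(B+u)-Z(B)\le\sum_{i:\,u\in X_i}w_i\,\varphi(|A\cap X_i|-a_i+1).$$

Sum this over $u\in\mathrm{sp}_{\mathcal J}(A)$. Each index $i$ appears at most $\mu$ times, and $\varphi(x+1)\le\lambda(\varphi(x)+1)$ for every integer $x$. Therefore

$$|\mathrm{sp}_{\mathcal J}(A)|\le\mu\lambda\,(Z(A)+1)\le2\lambda\mu k\le2n^{1-2\gamma/3}.\qquad\square$$

We now describe the adversary. Set

$$R=r+1,\qquad M=Rm2^b,\qquad d=\lceil\log_\lambda(kM)\rceil,\qquad h=Rd,\qquad s=s(h).$$

The theorem is trivial if $r\ge k$, so assume $r<k$. Then $h=O(r(1+(b+\log m)/\log n))$. The theorem is again trivial if $h\ge k$, so assume $h<k$. The adversary runs all seeds side by side.

> **Adversary**
> 1. $Z_0\leftarrow0$.
> 2. **for** $t=1,\dots,R$ **do**
>    - Let $\mathcal X_t$ be the list of sets named in round $t$, over all seeds.
>    - $Z_t(A)\leftarrow Z_{t-1}(A)+\frac1M\sum_{X\in\mathcal X_t}\varphi\big(|A\cap X|-(t-1)d\big)$.
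>    - $\mathcal J_t\leftarrow\{A:Z_t(B)\le|B|\text{ for all }B\subseteq A\}$.
>    - Answer each $X\in\mathcal X_t$ with $\mathrm{Lift}_s(\mathcal J_t)[X]$.

The growing offsets ensure that later rounds never contradict an answer.

**Lemma 8.** *If $X\in\mathcal X_t$, then $\rho_{\mathcal J_t}(X)<td$ and $\mathcal J_R[X]=\mathcal J_t[X]$.*

*Proof.* A subset $B\subseteq X$ of size $td$ has $Z_t(B)\ge\lambda^d/M\ge k>td$, so it is not in $\mathcal J_t$. This proves the first claim.

Terms added after round $t$ have offset at least $td$, so they vanish on sets of size at most $td$. Hence every member of $\mathcal J_t[X]$ belongs to $\mathcal J_R$. Conversely, $\mathcal J_R\subseteq\mathcal J_t$ because $Z_R\ge Z_t$. □

*Proof of Theorem 5.* At most $M$ sets are named in total, so $Z_R$ is a load. A minimal nonmember $A$ of $\mathcal J_R$ has $Z_R(A)>|A|$, so $\mathcal J_R$ is open by Lemma 7.

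Let $\mathcal I=$ Plant&Lift$(\mathcal J_R,h)$. By Lemmas 4 and 8, $\mathcal I$ is a $p$-system of rank $k$, and every $X\in\mathcal X_t$ satisfies

$$\mathcal I[X]=\mathrm{Lift}_s(\mathcal J_R)[X]=\mathrm{Lift}_s(\mathcal J_t)[X].$$

By induction on $t$, each seed behaves on $\mathcal I$ exactly as it did against the adversary. Its output $S$ belongs to $\mathcal X_R$. If $S$ is feasible, then $|S|\le\rho_{\mathcal J_R}(S)+s<h+s=O(h+\eta k)$. □

**Corollary 9.** *Assume (1), and let $1\le\alpha\le n^{\kappa/2}$. If an algorithm finds a $(1/\alpha)$-approximate solution with positive probability on every $p$-system of rank $k$, then*

$$r\Big(1+\frac{b+\log m}{\log n}\Big)=\Omega(k/\alpha).$$

*Proof.* For large $n$, the term $O(kn^{-\kappa})$ in Theorem 5 is at most $k/(2\alpha)$. □

To compare with [10], fix $0<\delta<1$ and $\gamma<(1-\delta)/2$. Take $k=\lfloor n^{(1-\delta)/2-\gamma}\rfloor$ and $\mu=\Theta(kn^\delta\log n)$. Theorems 10 and 23 of [10] give constant-factor approximations in $O(1/\delta)$ rounds. Every deterministic algorithm with polynomially many machines needs $\Omega(n^{(1-\delta)/2-\gamma})$ rounds.

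## 5. MATCHING ALGORITHMS

In this section we show that Corollary 9 is tight at both ends. The algorithms are standard ones or small variations on them. We count rounds in the model of Section 2.2.

### 5.1 No random bits

**Theorem 10.** *Let $\mu\ge2k$. A maximal member of a hereditary family of rank $k$ can be found deterministically*

*(i) in $O(\min\{k,\lceil n/\mu\rceil\})$ rounds with $O(\lceil n/\mu\rceil)$ machines, and*

*(ii) in $\lceil k/j\rceil$ rounds with $n^j$ machines, for any integer $1\le j\le k$.*

*Proof.* Maintain a feasible set $S$. For (i), split $U$ into blocks of size at most $\lfloor\mu/2\rfloor$. Either place $S$ with every block and add one element per round, or visit one block per round and extend $S$ maximally within it.

For (ii), name $S\cup T$ for every $j$-element set $T$, and take the largest feasible extension of $S$ found. If it adds fewer than $j$ elements, it is maximal. □

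Thus the dependence on the number of machines in Corollary 9 is also optimal for deterministic constant-factor approximation.

The hypothesis $p>1$ is needed. In a matroid, replacing each block by one of its bases preserves the rank of the union. With $\mu\ge2kn^\delta$, repeating this finds a basis in $O(1/\delta)$ deterministic rounds. This is the filtering argument used for spanning forests in [11]; see also [10, Lemma 12].

### 5.2 A constant number of rounds

We run Sample&Prune with limited independence, using the following bound of Bellare and Rompel [4]. Let $t\ge4$ be even, and let $W$ be a sum of $t$-wise independent $[0,1]$-valued variables with $\mathbb E W=E$. Then for $a>0$,

$$\Pr[|W-E|\ge a]\le8\big((tE+t^2)/a^2\big)^{t/2}.\tag{4}$$

**Theorem 11.** *Fix $0<\delta<1$. A maximal member of a hereditary family of rank $k$ can be found with probability $1-O(n^{-\delta})$ in $O(1/\delta)$ rounds. The algorithm uses memory $\mu=O(kn^\delta)$, $O(\lceil n/\mu\rceil)$ machines, and $O(\delta^{-2}k\log n)$ random bits.*

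*Proof.* Let $\ell=kn^\delta$ and $t=2\lceil8k/\delta\rceil$. Maintain a feasible set $S$ and the set $L(S)=\{u\notin S:S+u\in\mathcal I\}$, which takes one round to compute. If $|L(S)|\le2\ell$, finish on one machine.

Otherwise, let $\pi$ be a power of $1/2$ with $\ell\le\pi|L(S)|<2\ell$. Sample the elements of $L(S)$ with probability $\pi$, $t$-wise independently. A random polynomial of degree less than $t$ over a field of size $2^{\lceil\log_2n\rceil}$ does this with $O(t\log n)$ bits. By Chebyshev's inequality, the sample has more than $4\ell$ elements with probability at most $1/\ell$, in which case we abort. Extend $S$ maximally within the sample to a set $S'$. Then $L(S')\subseteq L(S)$, and $L(S')$ misses the sample.

We now apply the union bound of [10, Lemma 6]. Fix a feasible candidate $S'\supseteq S$ with $|L(S')|\ge n^{-\delta/2}|L(S)|$. The expected number of sampled elements in $L(S')$ is $E\ge kn^{\delta/2}$. For large $n$, (4) shows that none is sampled with probability at most

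$$8(2t/E)^{t/2}\le8(n^{-\delta/4})^{8k/\delta}=8n^{-2k}.$$

There are at most $2n^k$ candidates. So, except with probability $16n^{-k}$, the set $L(S)$ shrinks by a factor $n^{\delta/2}$. At most $\lceil2/\delta\rceil$ iterations are needed, each with fresh bits. □

Under (1), with polynomially many machines and $k$ larger than a suitable constant, Corollary 9 shows that constant-round algorithms need $\Omega(k\log n)$ bits. The seed length in Theorem 11 is therefore optimal up to a constant factor.

## 6. ADAPTATION TO BATCH ALGORITHMS

Theorem 5 leaves open whether a short seed can be reused to gain many elements in every round. In this section we rule that out for a natural class of algorithms.

A *batch algorithm* is defined as in Section 2.2, except that it learns only the number $\rho_{\mathcal I}(X)$ for each named set. Thus $m$ now counts the oracle calls per round. This covers machines that fix their calls at the start of each round. It also covers the parallel independence-oracle model of [9], since sets with more than $k$ elements are known to be infeasible.

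**Theorem 12.** *Assume (1). For every batch algorithm with $r$ rounds, $m$ calls per round, and $b$ random bits, there is a $p$-system of rank $k$ on which, for every seed, the output is infeasible or has size*

$$O\!\left(r\Big(1+\frac{\log m}{\log n}\Big)+\frac b{\log n}+kn^{-\kappa}\right).$$

The adversary of Section 4 pays for all $2^b$ seeds in each round, through the offsets. To pay only once, we drop the offsets. The family then depends on the calls while the calls depend on the family, and we resolve this with a fixed point. We round the fixed point with one common threshold, as in the Lovász extension [12]. The resulting families form a chain, along which the algorithm has few distinct runs.

*Proof.* Set

$$M=(r+1)m2^b,\qquad V=2^b(mk+1)^r,\qquad h=\lceil\log_\lambda(kMV)\rceil,\qquad s=s(h).$$

Then $h=O(r(1+\log m/\log n)+b/\log n)$. As before, we may assume $h<k$.

*The fixed point.* For a hereditary family $\mathcal J$, run every seed against $\mathrm{Lift}_s(\mathcal J)$. Let $N_{\mathcal J}(X)$ be the total number of times that $X$ is named, including as an output. Then $\sum_XN_{\mathcal J}(X)\le M$.

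Let $x$ be a vector with a coordinate $x_A\in[0,1]$ for each nonempty $A\subseteq U$. For $\tau\in(0,1)$, define the hereditary family

$$\mathcal J_{x,\tau}=\{A:x_B<\tau\text{ for all nonempty }B\subseteq A\}.$$

Define also

$$w_x(X)=\frac1M\int_0^1N_{\mathcal J_{x,\tau}}(X)\,d\tau,\qquad Z_x(A)=\sum_Xw_x(X)\,\varphi(|A\cap X|).$$

The function $Z_x$ is a load. It is continuous in $x$, because $\mathcal J_{x,\tau}=\mathcal J_{y,\tau}$ outside a set of thresholds of measure at most $\|x-y\|_1$. By Brouwer's theorem, the map

$$x_A\mapsto\min\{1,\max\{0,\ x_A+Z_x(A)-|A|\}\}$$

has a fixed point $x$. At this point, $Z_x(A)>|A|$ implies $x_A=1$, and $Z_x(A)<|A|$ implies $x_A=0$.

Fix any $\tau\in(0,1)$. A nonempty member $A$ of $\mathcal J_{x,\tau}$ has $x_A<1$, so $Z_x(A)\le|A|$. A minimal nonmember has $x_A\ge\tau>0$, so $Z_x(A)\ge|A|$. By Lemma 7, $\mathcal J_{x,\tau}$ is open.

*Choosing the threshold.* The family $\mathcal J_{x,\tau}$ grows with $\tau$. By (2), the answer to a fixed call is a nondecreasing function of $\tau$ with values in $\{0,\dots,k\}$.

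Consider one seed and an interval of thresholds on which its first $t-1$ rounds are constant. Its calls in round $t$ are fixed on that interval, and their answers split the interval into at most $mk+1$ intervals. Hence each seed divides $(0,1)$ into at most $(mk+1)^r$ intervals on which its whole run is constant.

The common refinement over all seeds has at most $V$ intervals. Choose $\tau$ in one of length at least $1/V$, and let $\mathcal J=\mathcal J_{x,\tau}$.

*The hard instance.* Every set $X$ named against $\mathrm{Lift}_s(\mathcal J)$ has $w_x(X)\ge1/(MV)$. Any subset $A\subseteq X$ of size $h$ therefore has

$$Z_x(A)\ge\frac{\lambda^h}{MV}\ge k>h,$$

and so is not in $\mathcal J$. Thus $\rho_{\mathcal J}(X)<h$ for all named sets.

By Lemma 4, Plant&Lift$(\mathcal J,h)$ is a $p$-system of rank $k$ that gives every seed the same answers as $\mathrm{Lift}_s(\mathcal J)$. Every feasible output has size less than $h+s=O(h+\eta k)$. □

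With polynomially many calls and $b=o(k\log n)$, a constant-factor approximation thus needs $\Omega(k)$ rounds. Adding one element per round matches this. At $\Theta(k\log n)$ bits the number of rounds drops, by the algorithm of [9] and the seed reduction of Newman [13]. We include the argument for completeness.

**Theorem 13.** *For $k\ge\log n$, there is a non-uniform batch algorithm that finds a maximal member of any hereditary family of rank $k$ with probability at least $2/3$. It uses $O(\sqrt{k\log n})$ rounds, $O(n)$ calls per round, and $O(k\log n)$ random bits.*

*Proof.* In each iteration, draw $k+1$ independent uniform elements of $L(S)$. Add them to $S$ in order, stopping at the first that is a repeat or cannot be added. Testing all prefixes and recomputing $L(S)$ takes two rounds.

After $j$ successful additions, the next draw fails with some probability $q_j$. If it does, exactly a $q_j$ fraction of $L(S)$ is discarded. Let $g=\lceil\sqrt{k/\ln n}\rceil$. The probability of stopping at some $j<g$ with $q_j<1/(2g)$ is at most $1/2$. So with probability at least $1/2$, an iteration adds $g$ elements or discards at least a $1/(2g)$ fraction of $L(S)$. By Markov's inequality, $O(k/g+g\log n)=O(\sqrt{k\log n})$ iterations suffice with probability at least $9/10$.

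There are at most $2^{2n^k}$ families of rank $k$. By a Chernoff bound and a union bound, some list of $O(n^k)$ random strings has success rate at least $2/3$ on every family. Choosing a string from this list takes $O(k\log n)$ bits. □

## 7. CONCLUSIONS

We have shown that the sampling in Sample&Prune is essential for $p$-systems given by an oracle. For every fixed $p>1$ and all parameters satisfying (1), polynomially many deterministic machines save only a constant factor in rounds over the sequential greedy algorithm.

Two questions remain. First, does the additive bound of Theorem 12 hold when machines query adaptively within a round? Our proof does not extend directly, since $\mathcal I[X]$ can change exponentially often along a chain.

Second, our instances are general $p$-systems, and we do not know whether a similar bound holds for $p$-extendible systems or matroid intersections. Removing the oracle would be harder still, since strong MapReduce lower bounds for explicit problems are tied to open questions in circuit complexity [14].
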